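# The Limit Sets of Pattern Search Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**

On a continuously differentiable function with compact level sets, pattern search has a stationary accumulation point. All accumulation points are stationary under three further assumptions: bounded patterns, vanishing step sizes and complete polling. Audet gave an example with one non-stationary accumulation point, and another with a segment of accumulation points under the three assumptions. We replace these examples by characterizations in dimension $n\ge2$.

Under the three assumptions, the possible sets of accumulation points are exactly the nowhere dense continua. If such a continuum has measure zero, then a single $C^\infty$ function forces it on every search strategy from almost every starting point, once the mesh parameters and a bound on the conditioning of the poll sets are fixed. Without the three assumptions, we determine all possible sets of accumulation points together with their stationary parts. With bounded patterns and complete polling, we determine all possible sets of non-stationary accumulation points: in the plane, they can be Cantor sets of positive length but never contain an arc. With bounded patterns and vanishing step sizes, we obtain a classification up to homeomorphism, the dimension being free.

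**Key words**

Pattern search algorithms, coordinate search, convergence analysis, limit sets, continua.

## 1 Introduction

Let $f:\mathbb R^n\to\mathbb R$, with $n\ge2$, be continuously differentiable and have compact level sets $\{f\le c\}$. All objective functions in this paper have these two properties. We ask where the iterates of a pattern search applied to $f$ can accumulate.

The method is that of Torczon [13], with the positive spanning sets of Lewis and Torczon [11] and the step size rule of Audet and Dennis [6]. After a linear change of variables, its basis matrix is the identity.

A *run* starts from a point $x_0$, a step size $\Delta_0>0$ and a rational number $\tau>1$. Iteration $k$ uses a finite pattern $P_k\subset\mathbb Z^n$. The pattern contains a *poll set* $D_k$, taken from a finite family of positive spanning sets. The points $x_k+\Delta_kd$ with $d\in D_k$ are the *poll points*.

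A successful iteration moves to a point $x_{k+1}\in x_k+\Delta_kP_k$ with $f(x_{k+1})<f(x_k)$. An unsuccessful one sets $x_{k+1}=x_k$, and is allowed only if no poll point has a lower value than $x_k$. In both cases $\Delta_{k+1}=\tau^{w_k}\Delta_k$. The integers $w_k$ are bounded, nonnegative after a success and negative otherwise. Hence $\theta\le\Delta_{k+1}/\Delta_k\le\lambda$ for some constants $0<\theta<1\le\lambda$. *Coordinate search* is the case $P_k=D_k=\{\pm e_1,\dots,\pm e_n\}$.

The basic convergence theorem [13, 11, 6] states that

$$\liminf_{k\to\infty}\Delta_k=0\qquad\text{and}\qquad\liminf_{k\to\infty}\|\nabla f(x_k)\|=0.\tag{1}$$

Torczon also proves that $\nabla f(x_k)\to0$ when the following three assumptions hold.

- (i) The vectors of the patterns $P_k$ are uniformly bounded.
- (ii) $\Delta_k\to0$.
- (iii) Polling is complete: $f(x_{k+1})\le f(x_k+\Delta_kd)$ for all $k$ and all $d\in D_k$.

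The set $K$ of accumulation points of a run is its *limit set*. We write $S=\{x\in K:\nabla f(x)=0\}$ for its stationary part, and $N=K\setminus S$.

The closest earlier work is Audet's [3], extended in [4]. One of the planar examples of [3] stays at a point that is not a local minimizer. In another, which violates both (ii) and (iii), $K$ is countable and $N$ is a single point. In a third, which satisfies (i)–(iii), $K$ is a segment. Abramson [1] studies second order properties of the accumulation points. More recent negative results for direct search concern discontinuous functions [5] and random polling [10]. For gradient methods, the "Mexican hat" function produces trajectories that spiral without converging [2, 8].

We pass from examples to necessary and sufficient conditions. Table 1 summarizes them. A *continuum* is a nonempty compact connected set. A set $N$ *lies on a two-sided $C^r$ hypersurface* if some $C^r$ function $\varphi$, defined on an open neighborhood of $N$, satisfies $\varphi=0$ and $\nabla\varphi\ne0$ on $N$.

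| Assumptions | Exactly what can occur | Theorem |
|---|---|---|
| (i), (ii), (iii) | $K=S$ is a nowhere dense continuum. | 2.4 |
| none, or (ii) and (iii) | $K$ is compact and nowhere dense, $S$ is closed and nonempty, and $N$ lies on a two-sided $C^r$ hypersurface. | 3.3 |
| (i) and (iii) | $N$ is bounded and locally closed, lies on a two-sided $C^r$ hypersurface, and contains no homeomorphic copy of $\mathbb R^{n-1}$. | 4.4 |
| (i) and (ii) | Up to homeomorphism and with $n$ free, $K$ is a continuum in a Euclidean space and $S$ is closed and nonempty. | 5.2 |

Table 1: Limit sets on $C^r$ objective functions, $1\le r\le\infty$

In the first case we prove more. Fix $\tau$, $\Delta_0$ and a bound on the conditioning of the poll sets. Then any continuum of measure zero is, for one $C^\infty$ function, the limit set of *every* run from almost every starting point. No choice of additional mesh points, polling order or expansions changes this limit set.

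The constructions for the other three cases use $\tau=2$ and particular values of $x_0$ and $\Delta_0$. We do not classify the limit sets under (i) alone, or those of analytic functions.

Three standard facts are used throughout.

First, the step sizes of a run are bounded, because a successful step has length at least $\Delta_k$ and stays in a compact level set.

Second, let $\Lambda(a,b)$, for $0<a<b$, be the group generated by the sets $\Delta\mathbb Z^n$ with $\Delta\in\Delta_0\tau^{\mathbb Z}\cap[a,b]$. It is discrete because $\tau$ is rational. The union $G$ of these groups is a countable dense group.

Third, $f(x_k)$ decreases to a limit $f^*$, and $f=f^*$ on $K$. If $K$ has more than one point, there are infinitely many successes, so $f(x_k)>f^*$ and $x_k\notin K$ for all $k$. It follows that $K$ is always nowhere dense.

Finally, a *sweep* of a nonempty set is a sequence in it that repeats infinitely often each point of a countable dense subset. The $i$-th coordinate of $x$ is written $x^i$.

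## 2 A prescribed continuum for every search strategy

This section builds a function on which every run must visit all parts of a given continuum. At selected mesh sizes, the poll will be able to fail only near one prescribed point. The mesh cannot be refined further until the run goes there.

For a poll set $D$, let $\|D\|=\max_{d\in D}\|d\|$. Call $D$ *$\kappa$-balanced* if its convex hull contains the ball of radius $\kappa\|D\|$ centered at the origin. The members of any finite family of positive spanning sets are $\kappa$-balanced for some $\kappa>0$. The coordinate poll set is $n^{-1/2}$-balanced.

Fix $\tau$, $\Delta_0$ and $0<\kappa\le n^{-1/2}$. For a $C^2$ function $u$, define

$$\mathcal Lu(x)=\min\Big\{\operatorname{tr}\big(A\nabla^2u(x)\big):\ A=A^T,\ A\succeq\tfrac{\kappa^2}{n}I,\ \operatorname{tr}A\le1\Big\}.$$

This function is continuous, and $\mathcal L(u+cv)\ge\mathcal Lu+c\,\mathcal Lv$ for $c\ge0$. The first lemma is a uniform second order condition in the spirit of [1].

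**Lemma 2.1** *Let $u$ be $C^2$ with $\mathcal Lu>0$ near a compact set $C$. There is $\eta>0$ such that*

$$\max_{d\in D}u(x+\Delta d)>u(x)$$

*whenever $x\in C$, $D$ is $\kappa$-balanced and $0<\Delta\|D\|\le\eta$.*

**Proof:** Write each of the $2n$ vectors $\pm\kappa\|D\|e_i$ as a convex combination of $D$, and average the $2n$ systems of weights. The resulting weights $\mu_d$ satisfy $\sum\mu_dd=0$. The matrix $A=\|D\|^{-2}\sum\mu_ddd^T$ has trace at most one. Jensen's inequality, applied to each system of weights, gives $v^TAv\ge\kappa^2\|v\|^2/n$ for all $v$. By Taylor's formula,

$$\sum_d\mu_du(x+\Delta d)-u(x)\ \ge\ \tfrac12\Delta^2\|D\|^2\big(\mathcal Lu(x)+o(1)\big)$$

as $\Delta\|D\|\to0$, uniformly in $x\in C$ and in $D$. ■

Say that a continuous function $u:\mathbb R^n\to(0,\infty]$ *has its pole at $p$* if $u(p)=\infty$, and if $u$ is finite and $C^\infty$ with $\mathcal Lu>0$ everywhere else. An example is $\|x-p\|^{-\alpha}$ with $\alpha=n/\kappa^2$. Indeed, its Hessian is a positive multiple of $(\alpha+2)vv^T-I$, where $v$ is a unit vector.

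Fix a convex $C^\infty$ function $\gamma$ that vanishes on $(-\infty,1]$ and has $\gamma'>0$ on $(1,\infty)$. Set

$$\psi_{q,R}(x)=\gamma\big(R^\alpha\|x-q\|^{-\alpha}\big).$$

This function is smooth away from $q$, tends to infinity at $q$, and vanishes for $\|x-q\|\ge R$. The chain rule gives $\mathcal L\psi_{q,R}>0$ for $0<\|x-q\|<R$.

We use these functions to move a pole along a continuum. The idea is borrowed from the pole-pushing proof of Runge's theorem.

**Lemma 2.2** *Let $K$ be a continuum with more than one point, let $p,p'\in K$, and let $R,T>0$. If $u$ has its pole at $p$, there is a function $u'$ with its pole at $p'$ such that*

$$u'=u\ \text{ where }\operatorname{dist}(\cdot,K)\ge R,\qquad u'\ge\min(u,T)\ \text{ on }\mathbb R^n,\qquad u'>T\ \text{ on }K.$$

**Proof:** We first move a pole from $q\in K$ to $q'\in K$, where $0<\|q-q'\|<R$. Choose a closed ball $B$ around $q$ on which $u>T$ and $0<\|x-q'\|<R$. Let $\zeta$ be a smooth function with values in $[0,1]$, supported in $B$ and equal to one near $q$. Then $\tilde u=(1-\zeta)u+(T+1)\zeta$ is smooth on $\mathbb R^n$.

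For large $c$, the function $\hat u=\tilde u+c\,\psi_{q',R}$ has its pole at $q'$. Indeed, on $B$ the function $\mathcal L\tilde u$ is bounded and $\mathcal L\psi_{q',R}$ has a positive minimum. Outside $B\cup\{q'\}$ we have $\mathcal L\hat u\ge\mathcal Lu>0$.

We also have $\hat u\ge\min(u,T)$, and $\hat u=u$ where $\|x-q'\|\ge R$. For large $c$, the set $\{\hat u>T\}$ contains both $\{u>T\}$ and the closed ball of radius $R/2$ around $q'$.

Since $K$ is compact and connected, it contains points $p=q_0,q_1,\dots,q_m=p'$ with $0<\|q_{i+1}-q_i\|<R$, such that the balls of radius $R/2$ around $q_1,\dots,q_m$ cover $K$. Moving the pole along this chain gives $u'$. ■

We now define the objective function. Let $K$ be a continuum with more than one point. Let $X_1\subset X_2\subset\cdots$ be nonempty compact sets whose union $X$ is dense and disjoint from $K+G$. Let $(p_j)_{j\ge1}$ be a sweep of $K$, and let $u_1=\|x-p_1\|^{-\alpha}$. Given $u_j$ with its pole at $p_j$, proceed as follows.

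1. Let $\eta_j$ be given by Lemma 2.1 for $u_j$ and the set $\{x:\|x\|\le j,\ \|x-p_j\|\ge1/j\}$. Choose $0<\delta_j<1/j$ with $j\sqrt{\delta_j}\le\eta_j$.
2. The set $X_j+\Lambda(\delta_j/j,\,j)$ is closed and disjoint from $K$. Choose $R_j>0$, smaller than $1/j$ and than the preceding radii, so that the distance between these two sets is at least $2R_j$.
3. Obtain $u_{j+1}$ from $u_j$ by Lemma 2.2, with $p'=p_{j+1}$, $R=R_j$ and $T=j$.

Outside $K$ the sequence $(u_j)$ is locally eventually constant. Its limit $u$ is therefore smooth there, with $\mathcal Lu>0$, and

$$u=u_j\quad\text{where }\operatorname{dist}(\cdot,K)\ge R_j.\tag{2}$$

Moreover $u\ge\min(u_{j+1},j+1)$, which exceeds $j$ near $K$. Hence $1/u$, extended by zero on $K$, is continuous.

Each function $\gamma(m/u)$ vanishes near $K$, so it is smooth on $\mathbb R^n$. Choose $\varepsilon_m>0$ so that $\varepsilon_m\gamma(m/u)$ has $C^m$ norm at most $2^{-m}$ on $\{\|x\|\le m\}$. Define

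$$f=\sum_{m\ge1}\varepsilon_m\,\gamma(m/u).$$

This function is $C^\infty$ and nonnegative, and it vanishes exactly on $K$. It has compact level sets because $u=u_1$ far from $K$. Outside $K$, it is a strictly decreasing function of $u$.

**Proposition 2.3** *If $x_0\in X$, every run on $f$ with $\kappa$-balanced poll sets has limit set $K$. The same holds for all $x_0$ outside a meagre set.*

**Proof:** Consider such a run from any starting point. By (1), there is a subsequence of unsuccessful iterations along which $\Delta_k\to0$ and $x_k$ converges. Lemma 2.1, applied to $u$, shows that the limit cannot lie outside $K$. Hence $f(x_k)\to0$, and all accumulation points belong to $K$.

Take $j$ so large that $\delta_j<\Delta_0$, $\theta\ge1/j$, and

$$\|x_k\|\le j,\qquad\Delta_k\le j,\qquad\|D_k\|\sqrt{\Delta_k}\le j\qquad\text{for all }k.$$

Suppose also that

$$\operatorname{dist}(x_0,X_j)<R_j.\tag{3}$$

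Let $k=k(j)$ be the first unsuccessful iteration with $\Delta_k\le\delta_j$. Every earlier reduction started from a step size above $\delta_j$. Thus $\Delta_0,\dots,\Delta_k$ all lie in $[\delta_j/j,\,j]$.

It follows that $x_k$ and its poll points belong to $x_0+\Lambda(\delta_j/j,\,j)$. By (3) and step 2, they are at distance at least $R_j$ from $K$. By (2), the failure of the poll means that

$$u_j(x_k+\Delta_kd)\le u_j(x_k)\qquad\text{for all }d\in D_k.$$

Since $\Delta_k\|D_k\|\le j\sqrt{\delta_j}\le\eta_j$, step 1 forces $\|x_{k(j)}-p_j\|<1/j$. Note that $k(j)\to\infty$, because $\delta_j\to0$.

If $x_0\in X$, then (3) holds for all large $j$. Every point of $K$ is then an accumulation point.

For the second statement, fix an integer $m$ and a point $p$ of the countable dense set repeated by the sweep. Consider the starting points that satisfy (3) for some $j\ge m$ with $p_j=p$. They form an open set, which is dense because it contains $X$. The intersection of these countably many sets has a meagre complement. From any point of the intersection, each such $p$ is an accumulation point, so the limit set is $K$. ■

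**Theorem 2.4** *Fix $\tau$, $\Delta_0$ and $0<\kappa\le n^{-1/2}$.*

*(a) A set $K\subset\mathbb R^n$ is the limit set of a run satisfying (i)–(iii) if and only if it is a nowhere dense continuum.*

*(b) For every such $K$, there are a $C^\infty$ objective function and a set $E$ such that every run with $\kappa$-balanced poll sets and $x_0\notin E$ has limit set $K$. The set $E$ is meagre, its Hausdorff dimension is at most that of $K$, and it has Lebesgue measure zero if $K$ does.*

*(c) Suppose that $\tau$ is an integer and that $K$ has positive measure. Then, for every objective function and almost every $x_0$, some run with the coordinate poll set has a limit set other than $K$.*

**Proof:** Under (i) and (ii), $x_{k+1}-x_k\to0$. A bounded sequence with this property has a connected set of accumulation points [12]. This proves necessity in (a). Sufficiency follows from (b), applied to coordinate search with complete polling and no expansion, which satisfies (ii) by (1).

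For (b), if $K=\{p\}$, take $f=\|x-p\|^2$ and use (1). Otherwise, note that $K+G$ is meagre, has the same Hausdorff dimension as $K$, and is null if $K$ is null. Enclose it in a $G_\delta$ set of the same dimension, null if $K$ is null. Remove from this set a countable dense subset of the complement of $K+G$. The result is still a $G_\delta$ set containing $K+G$. Its complement $X$ is a dense countable union of compact sets, so Proposition 2.3 gives (b).

For (c), the set $K+G$ has full measure, by the Lebesgue density theorem and the density of $G$. Let $x_0\in K+G$ and choose $\xi\in K\cap(x_0+G)$. Run coordinate search without expansion, and suppose that its limit set is $K$. Then $f(x_k)>f(\xi)$ for all $k$. Since $\tau$ is an integer, $x_k+\Delta_k\mathbb Z^n=x_0+\Delta_k\mathbb Z^n$, and this set contains $\xi$ for large $k$. Modify the run by moving to $\xi$ at such an iteration. The new limit set is either $\{\xi\}$ or a subset of $\{f<f(\xi)\}$. ■

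For instance, there is a smooth function on the plane for which, from almost every starting point, all these runs accumulate on the whole Sierpiński carpet.

Besides balance, Proposition 2.3 uses only the bound $\|D_k\|=O(\Delta_k^{-1/2})$. It therefore also covers $\kappa$-balanced poll sets that grow at this rate, which is the usual one in mesh adaptive direct search [7].

## 3 Limit sets and gradients for the general method

We next allow non-stationary accumulation points. From here on, we prescribe the iterates first and fit a function to them afterwards, as Bolte and Pauwels [9] do for convex problems. Two lemmas do the fitting.

**Lemma 3.1** *Let $U$ be open and let $\varphi\in C^r(U)$, with $1\le r\le\infty$. There is a positive $\chi\in C^\infty(U)$ such that $\chi\varphi$, extended by zero, is $C^r$ on $\mathbb R^n$ and has zero gradient outside $U$.*

**Proof:** Take a locally finite smooth partition of unity $(\chi_i)$ on $U$ with compact supports. Let $\chi=\sum\varepsilon_i\chi_i$, where $\varepsilon_i>0$ and $\varepsilon_i\|\chi_i\varphi\|_{C^{\min(i,r)}}\le2^{-i}$. ■

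In particular, let $N$ be a bounded set on a two-sided $C^r$ hypersurface, and let $Z$ be a closed set disjoint from $N$. Taking $U$ bounded and disjoint from $Z$ gives a compactly supported $F\in C^r(\mathbb R^n)$ with

$$F=0\text{ on }N\cup Z,\qquad\nabla F\ne0\text{ on }N,\qquad\nabla F=0\text{ on }Z.\tag{4}$$

In the next lemma, $Q_k$ is the set of trial points that iteration $k$ must reject.

**Lemma 3.2** *Let $(x_k)$ be a bounded sequence with limit set $K$. Suppose that it has no term in $K$ and never returns to a point that it has left. For each $k$, let $Q_k$ be a finite set disjoint from $K\cup\{x_l:l\ge k\}$. Then there is $h\in C^\infty(\mathbb R^n)$, tending to infinity at infinity, such that*

- *$h=0$ and $\nabla h=0$ on $K$;*
- *$h(x_{k+1})<h(x_k)$ whenever $x_{k+1}\ne x_k$;*
- *$h(q)>h(x_k)$ for all $q\in Q_k$.*

**Proof:** Let $z_1,z_2,\dots$ be the distinct terms, in order. Each occurs finitely often and is isolated in the compact set $Y=K\cup\{z_1,z_2,\dots\}$. Lemma 3.1 with $\varphi=1$ gives a smooth $\Phi\ge0$ with zero set $Y$. Adding a nonnegative smooth function that vanishes on a large ball, we may assume that $\Phi$ tends to infinity at infinity.

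Choose smooth compactly supported functions $\beta_m\ge0$ with $\beta_m(z_m)=1$ that vanish on the rest of $Y$. Choose a strictly decreasing sequence $c_m>0$ with $c_m\|\beta_m\|_{C^m}\le2^{-m}$. Require also that $c_m<\Phi(q)$ whenever $x_k=z_m$ and $q\in Q_k\setminus Y$. These are finitely many conditions for each $m$.

Set $h=\Phi+\sum c_m\beta_m$. Then $h\ge0$, $h=0$ on $K$, and $h(z_m)=c_m$. A point of $Q_k\cap Y$ is an earlier term of the sequence, so it also has a higher value than $x_k$. ■

**Theorem 3.3** *Let $K\subset\mathbb R^n$ be compact.*

*(a) Let $S\subset K$ be closed and let $1\le r\le\infty$. Some run on a $C^r$ objective function has limit set $K$ and stationary part $S$ if and only if $K$ is nowhere dense, $S$ is nonempty, and $K\setminus S$ lies on a two-sided $C^r$ hypersurface.*

*(b) Let $g:K\to\mathbb R^n$ be continuous. Some run on a $C^1$ objective function with $\nabla f|_K=g$ has limit set $K$ if and only if $K$ is nowhere dense, $g$ vanishes somewhere, and*

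$$g(x)^T(y-x)=o(\|y-x\|)\quad\text{as }\|y-x\|\to0,\text{ uniformly for }x,y\in K.\tag{5}$$

*In both parts, the run can be chosen to satisfy (ii) and (iii).*

**Proof:** Necessity follows from (1) and the facts of Section 1. In (a), take $\varphi=f-f^*$. In (b), apply Taylor's formula to $f$, which is constant on $K$.

For sufficiency, put $S=g^{-1}(0)$ in case (b), and $N=K\setminus S$ in both cases. Let $(s_j)_{j\ge1}$ be a sweep of $S$. Choose points $b_j\notin K$ within $1/j$ of $s_j$, so that the distances $d_j=\operatorname{dist}(b_j,K)$ satisfy $d_{j+1}<d_j/4$. Let $B_j(t)$ be the closed ball with center $b_j$ and radius $td_j$. The balls $B_j(\frac12)$ are disjoint from each other and from $K$.

*A function with the right gradient.* We need a compactly supported $F$ that vanishes on $K$ and on all the balls $B_j(\frac14)$, and whose gradient on $K$ is as required. In case (a), use (4) with $Z=S\cup\bigcup_jB_j(\frac14)$.

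In case (b), Whitney's extension theorem [14] states that (5) gives $F_0\in C^1(\mathbb R^n)$ with $F_0=0$ and $\nabla F_0=g$ on $K$. We may take $F_0$ compactly supported. The maximum $\varepsilon_j$ of $\|\nabla F_0\|$ on $B_j(1)$ tends to zero. Since $B_j(1)$ meets $K$, we have $|F_0|\le2\varepsilon_jd_j$ on this ball.

Let $\zeta_j$ be smooth cutoffs equal to one on $B_j(\frac14)$, supported in $B_j(\frac12)$, with gradients $O(1/d_j)$. The functions $\zeta_jF_0$ have disjoint supports and $C^1$ norms $O(\varepsilon_j)$, so their sum converges in $C^1$. Take $F=F_0-\sum\zeta_jF_0$.

*The iterates.* Choose smooth functions $\beta_j$ supported in $B_j(\frac14)$ and equal to one on $B_j(\frac18)$. Suppose that $N\neq\emptyset$, and let $(t_j)$ be a sweep of $N$. The run uses the coordinate poll set. It halves the step size after a failure and keeps it after a success.

Cycle $j$ begins at a point $a_j\in B_j(\frac1{16})$, with a step size $\delta_j\le d_j/16$ and a number $c_j>0$. These data are arbitrary for $j=1$. Since $F(t_j)=0$ and $\nabla F(t_j)\ne0$, the open set

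$$O_j=\{x:\|x-t_j\|<1/j,\ 0<F(x)<c_j\}$$

is nonempty. Prescribe one or more unsuccessful iterations at $a_j$, until the step size $\delta_{j+1}$ is at most $d_{j+1}/16$ and the mesh $a_j+\delta_{j+1}\mathbb Z^n$ contains

- a point $y_j$ that lies in $O_j$ together with its $2n$ poll points;
- a point $a_{j+1}\in B_{j+1}(\frac1{16})$.

The cycle ends with a move to $y_j$ followed by a move to $a_{j+1}$. Choose $c_{j+1}>0$ smaller than the values of $F$ at $y_j$ and its poll points, and such that $c_{j+1}\|\beta_{j+1}\|_{C^{j+1}}\le2^{-j}$. If $N=\emptyset$, omit $y_j$ and require $c_{j+1}<c_j$ together with this norm bound. The limit set of the prescribed iterates is $S\cup\overline N=K$.

*The objective function.* Let $F_1=F+\sum c_j\beta_j$. It equals $c_j$ at $a_j$ and at all poll points of $a_j$. Its values at $y_j$ and at the poll points of $y_j$ lie strictly between $c_{j+1}$ and $c_j$. It vanishes on $K$.

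Consequently no iterate or poll point lies in $K$, no point is revisited, and no poll point is a later iterate. Apply Lemma 3.2 with $Q_k$ the set of poll points of iteration $k$, and let $f=F_1+h$. Every poll point has a higher value of $f$ than its center, and every prescribed move decreases $f$. The sequence is thus a run satisfying (ii) and (iii). Finally, $\nabla f=\nabla F$ on $K$. ■

For example, a run on a $C^\infty$ function can accumulate on an entire sphere of which only one point is stationary. No accumulation point is then a local minimizer, since each is a limit of non-stationary points with the same value.

Part (b) gives a precise sense in which (1) is tight. Nowhere density and (5) hold for any bounded sequence that moves only by strict descent. The only restriction that pattern search adds on $K$ and $\nabla f|_K$ is that the gradient vanishes at one point.

## 4 Non-stationary points with bounded patterns and complete polling

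The runs of Section 3 use unbounded patterns. We now consider coordinate search with complete polling, in which the step size is doubled after each success and halved after each failure.

Let $N$ be a nonempty bounded set that lies on a two-sided $C^r$ hypersurface and contains no homeomorphic copy of $\mathbb R^{n-1}$. Assume that $N$ is locally closed, that is, $\overline N\setminus N$ is closed. Since $N$ has empty interior, $\overline N$ is nowhere dense.

After scaling, we may assume that $\overline N\subset\Omega=(-\frac18,\frac18)^n$. Take $\Delta_0=4$, so that $G$ is the group of dyadic vectors. In this construction, distances are measured in the maximum norm.

A cycle joins two points $y,y'\in\Omega$. It depends on a sign $\sigma=\pm1$ and on a power of two $\delta\le\frac18$ such that

$$y'-y\in\delta(e_1+e_2)+2\delta\mathbb Z^n.\tag{6}$$

The vector $w=y'-y-\sigma\delta e_1$ belongs to $\delta e_2+2\delta\mathbb Z^n$ and satisfies $|w^i|<\frac12$. The binary expansions of the numbers $|w^i|$ write $w$ as a finite sum of distinct vectors $\operatorname{sign}(w^i)2^{-l}e_i$, which we call its *digits*. They have length at most $\frac14$. The only digit of the smallest length is $\pm\delta e_2$. Table 2 lists the moves.

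| Part | Moves | Points reached |
|---|---|---|
| Departure | $4\sigma e_1$ | $y+4\sigma e_1$ |
| Adjustment | the digits of $w$, longest first | ending at $a=y'+\sigma(4-\delta)e_1$ |
| Return | $-\sigma se_1$ for $s=\delta,2\delta,\dots,2$ | $y'+\sigma(4-s)e_1$ for $s=2\delta,4\delta,\dots,4$ |

Table 2: The successful iterations of a cycle

The cycle begins with step size 4. No move is more than twice as long as the preceding one. We insert unsuccessful iterations whenever the step size exceeds the length of the next move. The cycle then ends at $y'$ with step size 4. Let $C$ be the set of points visited strictly between $y$ and $y'$.

**Lemma 4.1** *The cycle has the following properties.*

*(a) The points of $C$ satisfy $\sigma x^1>1$. Every poll point equals $y'$, or satisfies $\sigma x^1>1$, or belongs to $y+\{-12,\dots,12\}^n$.*

*(b) No point is revisited. No poll point of an iteration $k$, except $x_{k+1}$, is a later point of the cycle, $y'$ included.*

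*(c) For each $\xi\notin\overline N+G$ there is $\rho(\xi)>0$, independent of the cycle, such that $\operatorname{dist}(\xi,C)\ge\rho(\xi)$ whenever $y$ and $y'$ are within $\rho(\xi)$ of $\overline N$.*

**Proof:** (a) The points from the departure point through $a$ satisfy $\sigma x^1>3$. Their polls have step size at most $\frac12$, except for the polls at the departure point with sizes $8,4,2,1$. These four polls and the poll at $y$ stay in $y+\{-12,\dots,12\}^n$.

A later point $y'+\sigma(4-s)e_1$ of $C$ satisfies $\sigma x^1>1$ and is polled only with step size $s$. Its only poll point with a smaller value of $\sigma x^1$ is the next iterate.

(b) The poll points of $y$ other than the departure point lie outside $\Omega$ and satisfy $\sigma x^1<1$. Hence they are not in $C\cup\{y'\}$.

It remains to show that two nonconsecutive points of $C\cup\{y'\}$ are distinct and do not differ by a vector $\pm2^le_i$ with $l\in\mathbb Z$. Suppose first that the moves between them all belong to the adjustment, or all to the return. In each coordinate, these moves have the same sign and distinct lengths. A sum of two or more distinct powers of two is not a power of two, so the claim holds. Otherwise one point precedes $a$ and the other follows it. Their difference then lies in $\delta(e_1+e_2)+2\delta\mathbb Z^n$, and has at least two nonzero coordinates.

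(c) For every integer $m\ge0$, each point of $C$ either lies in $\{y,y'\}+2^{-m}\mathbb Z^n$ or is within $2^{1-m}$ of $y'+4\sigma e_1$. In the return, the two cases are $s\ge2^{-m}$ and $s<2^{-m}$. Before the return, the first case holds until a digit shorter than $2^{-m}$ is used. Once that happens, the remaining digits add up to less than $2^{-m}$ in each coordinate, and $\delta<2^{-m}$.

Choose $m$ with $\operatorname{dist}(\xi,\overline N+\mathbb Z^n)>2^{2-m}$. Then (c) holds with

$$\rho(\xi)=\min\big\{2^{-m},\ \tfrac12\operatorname{dist}(\xi,\overline N+2^{-m}\mathbb Z^n)\big\}.$$

Both distances are positive, because the two sets are closed subsets of $\overline N+G$. ■

**Proposition 4.2** *There are a $C^r$ objective function and a starting point for which the non-stationary accumulation points of this coordinate search are exactly the points of $N$.*

**Proof:** Take $F$ from (4), with $Z=(\overline N\setminus N)\cup(\mathbb R^n\setminus\Omega)$. Near a point of $N$, the zero set of $F$ is a hypersurface and $\overline N$ coincides with $N$. Since $N$ contains no copy of $\mathbb R^{n-1}$, every point of $N$ is a limit of zeros of $F$ outside $\overline N$.

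Let $(t_j)_{j\ge0}$ be a sweep of $N$. We choose points $y_0,y_1,\dots$ in one coset of $G$ disjoint from $\overline N+G$. Cycle $j$ joins $y_j$ to $y_{j+1}$ with sign $\sigma_j=(-1)^j$, and its set of intermediate points is $C_j$.

Suppose that $y_0,\dots,y_{j-1}$ have been chosen. Let $T_j$ consist of the poll points of cycles $0,\dots,j-2$ and the points of $y_{j-1}+\{-12,\dots,12\}^n$, with $T_0=\emptyset$. Choose $\rho_j>0$ smaller than $2^{-j}$, than the preceding $\rho_i$, and than $\rho(\xi)$ for every $\xi\in T_j$.

Choose a closed ball $B_j\subset\Omega$ centered at a zero of $F$. Take it within distance $\rho_j$ of $t_j$, and disjoint from $\overline N$ and from the preceding balls. Let $\beta_j$ be smooth, supported in $B_j$ and equal to one near its center. Take $y_j$ so close to the center that

$$\beta_j(y_j)=1,\qquad|F(y_j)|\,\|\beta_j\|_{C^j}\le2^{-j}.$$

For $j=0$ we can also require $y_0\notin\overline N+G$, since this set is meagre. For $j\ge1$ we can require (6) for the pair $y_{j-1},y_j$, by taking $\delta$ small enough.

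The points $y_j$ are distinct and accumulate exactly on $\overline N$. Lemma 4.1(c) shows that $C_j\cap T_j=\emptyset$, and that the limit set $K$ of the whole sequence lies in $\overline N+G$. Hence no iterate or poll point belongs to $K$.

A poll point of cycle $j$ is not in $C_l$ for $l\ge j+2$, because it belongs to $T_l$. It is not in $C_{j+1}$ either: by Lemma 4.1(a), it equals $y_{j+1}$, or satisfies $\sigma_jx^1>1$, or belongs to $T_{j+1}$. The only poll points of cycle $j$ in $\Omega$ are $y_j$ and $y_{j+1}$. Together with Lemma 4.1(b), these facts verify the hypotheses of Lemma 3.2, where $Q_k$ is the set of poll points other than $x_{k+1}$. Let $h$ be the resulting function, and define

$$F_1=F-\sum_jF(y_j)\beta_j,\qquad f=F_1+h.$$

The $C^r$ function $F_1$ vanishes outside $\Omega$ and at every $y_j$. So $f=h$ at all iterates and poll points, and the algorithm started at $y_0$ follows the prescribed sequence.

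Finally, $K$ consists of $\overline N$, where $\nabla f=\nabla F$, and of points with $|x^1|\ge1$, where $\nabla f=0$. Its non-stationary part is $N$. ■

The hypothesis that $N$ contains no copy of $\mathbb R^{n-1}$ was not needed in Theorem 3.3. We now show that it is necessary for every run satisfying (i) and (iii). The first step adapts Torczon's proof that $\nabla f(x_k)\to0$ under (i)–(iii).

**Lemma 4.3** *Under (i) and (iii), $\nabla f(x_k)\to0$ along every subsequence on which $\Delta_k\to0$.*

**Proof:** Let $\varepsilon>0$. The poll sets come from a finite family of positive spanning sets, and $\nabla f$ is uniformly continuous on bounded sets. Hence, if $\|\nabla f(x_l)\|\ge\varepsilon$ and $\Delta_l$ is small, some poll point decreases $f$ by a fixed multiple of $\Delta_l$. By (i) and (iii), there are $\delta,c>0$ such that every iteration with $\Delta_l\le\delta$ and $\|\nabla f(x_l)\|\ge\varepsilon$ is successful and satisfies

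$$f(x_l)-f(x_{l+1})\ge c\,\|x_{l+1}-x_l\|.$$

Suppose that $\|\nabla f(x_k)\|\ge2\varepsilon$ along a subsequence on which $\Delta_k\to0$. Let $k'<k$ be the last index with $\|\nabla f(x_{k'})\|<\varepsilon$. By (1), it exists for large $k$ and tends to infinity. Iteration $k'$ is successful, because the gradient changes.

An unsuccessful iteration between $k'$ and $k$ must therefore have step size above $\delta$. Considering the last one would give $\Delta_k>\theta\delta$. So for large $k$ there is none, and $\Delta_{k'}\le\dots\le\Delta_k\le\delta$. It follows that

$$\|x_k-x_{k'}\|\le O(\Delta_k)+\big(f(x_{k'})-f^*\big)/c\ \longrightarrow\ 0.$$

This contradicts the uniform continuity of $\nabla f$. ■

**Theorem 4.4** *Let $1\le r\le\infty$. A set $N\subset\mathbb R^n$ is the set of non-stationary accumulation points of a run satisfying (i) and (iii) on a $C^r$ objective function if and only if it is bounded and locally closed, lies on a two-sided $C^r$ hypersurface, and contains no homeomorphic copy of $\mathbb R^{n-1}$.*

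**Proof:** Sufficiency is Proposition 4.2, or $f=\|x\|^2$ if $N$ is empty. For necessity, only the last condition needs proof.

Suppose that $N$ contains a copy of $\mathbb R^{n-1}$. Near $N$, the set $M=\{f=f^*\}$ is a hypersurface. By invariance of domain, $N$ contains a nonempty set $V$ that is open in $M$. After shrinking $V$, we have $\|\nabla f\|>2\varepsilon$ on $V$ for some $\varepsilon>0$.

By Lemma 4.3, there is $\delta>0$ such that $\Delta_l\le\lambda\delta$ implies $\|\nabla f(x_l)\|\le\varepsilon$. Let $b>\delta$ bound the step sizes. Let $W$ be the finite set of elements of $\Lambda(\delta,b)$ that are differences of two iterates. For $w\in W$, define

$$A_w=\{x:f(x-w)\ge f(x)>f^*\},$$

$$V_w=\{\xi\in V\cap\overline{A_w}:\ f(\xi-w)=f^*,\ \|\nabla f(\xi-w)\|\le\varepsilon\}.$$

We claim that the sets $V_w$ cover $V$. Let $x_k\to\xi\in V$ along a subsequence. For large $k$ we have $\Delta_k>\delta$. Let $l\le k$ be the smallest index such that $\Delta_l,\dots,\Delta_k$ all exceed $\delta$. By (1), $l\to\infty$. Also $\Delta_l\le\lambda\delta$, so $\|\nabla f(x_l)\|\le\varepsilon$.

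The difference $x_k-x_l$ belongs to $W$, and equals a fixed $w$ along a further subsequence. Since $f(x_l)\ge f(x_k)>f^*$ and $f(x_l)\to f^*$, we obtain $\xi\in V_w$. This proves the claim.

The finitely many sets $V_w$ are closed in $V$. One of them therefore contains a neighborhood in $M$ of some point $\xi$. Let $x\in A_w$ tend to $\xi$, and let $\pi$ be a point of $M$ nearest to $x$ in the Euclidean norm. Eventually $\pi\in V_w$, and $x-\pi$ is a nonzero multiple of $\nabla f(\pi)$. Since $f(x)>f^*$,

$$f(x)-f^*=\big(\|\nabla f(\xi)\|+o(1)\big)\|x-\pi\|.$$

On the other hand, $\pi\in V_w$ gives

$$f(x-w)-f^*=f(x-w)-f(\pi-w)\le\big(\varepsilon+o(1)\big)\|x-\pi\|.$$

As $\|\nabla f(\xi)\|>2\varepsilon$, these two estimates contradict $x\in A_w$. ■

In the plane, coordinate search with complete polling and doubling can thus have, on a $C^\infty$ function, any Cantor subset of the unit circle as its set of non-stationary accumulation points. That set may have positive length. It can never contain an arc, even if the function is only $C^1$.

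## 5 Non-stationary points with bounded patterns and vanishing steps

The last case keeps (i) and (ii). Consider coordinate search that keeps the step size after a success and halves it after a failure. It accepts the first improving poll point. The polling order is arbitrary, except that $\pm e_n$ come last.

Let $n\ge3$ and write points as $(z,s,t)\in\mathbb R^{n-2}\times\mathbb R\times\mathbb R$. Let $K\subset\mathbb R^{n-2}$ be a continuum, identified with $K\times\{(0,0)\}$. Let $S\subset K$ be closed and nonempty. After a translation, $0\in S$.

For $j\ge0$, put $\delta_j=2^{-j}$. Let $\Gamma_j$ be the set of points of $\delta_j\mathbb Z^{n-2}$ within $\delta_j$ of $K$ in the maximum norm. It is connected in the graph whose edges are the coordinate steps of length $\delta_j$. Indeed, the grid points within $\delta_j$ of one point of $K$ form a connected box, the boxes of nearby points intersect, and $K$ is connected.

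Let $(p_j)$ be a sweep of $K$. Choose $z_j\in\Gamma_j$ within $\delta_j$ of $p_j$, with first coordinate an odd multiple of $\delta_j$. Cycle $j$ starts at $(0,6\delta_j,0)$ with step size $\delta_j$, and proceeds as follows.

1. It moves to $(0,5\delta_j,0)$.
2. It moves to $(z_j,5\delta_j,0)$, the first component following a shortest path in $\Gamma_j$.
3. It makes two steps to $(z_j,3\delta_j,0)$.
4. It follows the same path backwards to $(0,3\delta_j,0)$, where it makes one unsuccessful iteration.

The last point is $(0,6\delta_{j+1},0)$, where cycle $j+1$ starts. The limit set of this sequence is $K$.

**Proposition 5.1** *There is a $C^\infty$ objective function on which the algorithm generates this sequence, and whose stationary points in $K$ are exactly the points of $S$.*

**Proof:** At an unsuccessful iteration, let $Q_k$ be the set of all poll points. At a successful one, let $Q_k$ be the set of poll points with $t=0$ other than $x_{k+1}$. All iterates and poll points have $s>0$, so none is in $K$.

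Two points of cycle $j$ are neighbors on its grid only if they are consecutive. This holds because the path is a shortest one and its two copies are $2\delta_j$ apart. Moreover, every point of cycle $j$ except the first has a coordinate that is an odd multiple of $\delta_j$. It is therefore neither an iterate nor a poll point of an earlier cycle. So Lemma 3.2 applies and gives a function $h$.

The set $Z=S\cup\{(0,3\delta_j,\pm\delta_j):j\ge0\}$ is closed and disjoint from $K\setminus S$. Apply Lemma 3.1 to $\varphi(z,s,t)=t$ on a bounded open set that contains $K\setminus S$ and misses $Z$. The resulting function $F=\chi t$ vanishes at all iterates and on all the sets $Q_k$.

Hence the algorithm follows the prescribed sequence on $f=F+h$. The gradient of $f$ vanishes on $S$, and equals $\chi e_n\ne0$ on $K\setminus S$. ■

**Theorem 5.2** *Let $1\le r\le\infty$. Consider the runs satisfying (i) and (ii) on $C^r$ objective functions, in all dimensions. Up to homeomorphism, their pairs $(K,S)$ are exactly the pairs formed by a continuum in a Euclidean space and a nonempty closed subset of it.*

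**Proof:** The limit set is connected, as in Theorem 2.4, and $S$ is closed and nonempty by continuity of $\nabla f$ and (1). Proposition 5.1 realizes every such pair after two coordinates are added. ■

Theorem 3.3 and Propositions 4.2 and 5.1 also show that each of Torczon's three assumptions is needed on its own. If any one of them is removed and the other two are kept, a run on a $C^\infty$ function in $\mathbb R^3$ can have uncountably many non-stationary accumulation points.
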